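\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{Rem}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\title{True skewness of sums of independent\\ random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution is truly positively skewed if its Fr\'echet $p$-means increase with $p$. Kovchegov derived this property from a stochastic dominance condition that must be checked at every $p$-mean. We weaken that condition, and then show how to verify it without knowing the $p$-means or the density. The condition holds for all $p$ if the density is not normal, is supported on an interval $(L,\infty)$, and has a logarithmic derivative that is first convex and then nondecreasing. Our main result is an analogue of Ibragimov's theorem for densities of this shape: convolution with a member of the class preserves the class if and only if that member is log-concave. It follows that every finite sum of independent gamma, log-normal, Pareto, L\'evy, Gumbel, half-normal and normal random variables, not all normal, is truly positively skewed and has its mode below its median.
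\end{abstract}

\section{Introduction}\label{sec:intro}
For a unimodal distribution that leans to the right, one expects
$$\mathrm{mode}~<~\mathrm{median}~<~\mathrm{mean}$$
and a positive third central moment. Kovchegov \cite{K} observed that all of these inequalities compare members of a single family of centers. For a nondegenerate random variable $X$ with a unique median, let $\D=\{p\geq 1: E|X|^{p-1}<\infty\}$ and
$$\Phi(a,p)=E\big[(X-a)_+^{p-1}\big]-E\big[(a-X)_+^{p-1}\big],\qquad p\in\D,\ p>1.$$
This function is continuous and strictly decreasing in $a$, and its zero $\nu_p$ is the {\bf $p$-mean} of $X$. We let $\nu_1$ be the median. In the unimodal case $\nu_0$ is the mode and $\D_0=\D\cup\{0\}$. The mean is $\nu_2$, and the third central moment has the sign of $\nu_4-\nu_2$.

\begin{Def}[\cite{K}]
Suppose $\D$ has nonempty interior. Then $X$ is {\bf truly positively skewed} if $\nu_p$ is strictly increasing on $\D$, and {\bf truly mode positively skewed} if $\nu_p$ is strictly increasing on $\D_0$.
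\end{Def}

Write $f_1\succ f_2$ if the distribution with density $f_1$ stochastically dominates the one with density $f_2$ and differs from it. In that case a strictly increasing function that is integrable under both has a strictly larger mean under $f_1$. Note that $f_1\succ f_2$ whenever $f_1-f_2$ is first nonpositive, then nonnegative, and not zero almost everywhere.

The main theorem of \cite{K} says that a random variable with density $f$ is truly positively skewed if, for all $p$ in the interior of $\D$,
\begin{equation}\label{eq:K}
{1\over H_p}\,x^{p-1}f(\nu_p+x)~\succ~{1\over H_p}\,x^{p-1}f(\nu_p-x)\qquad\text{on }(0,\infty),
\end{equation}
where $H_p$ is the common normalizing constant. Gamma, log-normal, Pareto and certain beta distributions were treated in \cite{K}. Kovchegov, Negr\'on, Pertel and Wang \cite{KNPW} settled the L\'evy, Weibull and skew-normal families. They also gave two general criteria, one for convex images of random variables with decreasing densities, and one based on the positions of the inflection points and the median.

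These criteria are hard to apply to a sum of independent random variables, whose density, median and $p$-means are rarely explicit. Moreover, skewness of the summands is not enough; see \cite[Sect.~4.1]{KNPW} for an earlier discussion of sums.

\begin{ex}[Beta plus exponential]\label{ex:beta}
The sum of a uniform variable on $(0,1)$ and an independent exponential variable of rate $2$ has density $1-e^{-2x}$ on $[0,1]$, and the density decreases afterwards. The mode is $1$, while the median is smaller because $[0,1]$ has mass $(1+e^{-2})/2$. Now replace the uniform variable by a beta variable with parameters $1<\alpha<\beta$. As $\alpha,\beta\to1$ the density of the sum converges uniformly, so eventually its median lies below its mode. Yet both summands are log-concave, and both are truly mode positively skewed by \cite{K}.
\end{ex}

We therefore look for a shape condition that behaves well under convolution. Let $\rho_f=f'/f$ denote the {\it score} of $f$.

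\begin{Def}\label{def:T}
A density $f$ belongs to the class $\cT$ if, for some $L\in[-\infty,\infty)$ and $m\in[L,\infty]$,
\begin{itemize}
\item $f$ is positive and continuously differentiable on $(L,\infty)$, and zero elsewhere;
\item $\rho_f$ is convex and nonincreasing on $(L,m)$, and nondecreasing on $(m,\infty)$.
\end{itemize}
The log-concave members of $\cT$ form the class $\cS$. They are the members for which one can take $m=\infty$.
\end{Def}

For smooth $f$ the second condition says that $\big(-(\log f)''\big)_+$ is nonincreasing. Heavy right tails are allowed: the log-normal and Pareto densities are in $\cT$.

In Sect.~\ref{sec:dom} we replace \eqref{eq:K} by a strictly weaker condition that needs no density (Thm.~\ref{thm:tail}). We also show that every non-normal density in $\cT$ satisfies \eqref{eq:K} for all $p\in\D$ (Thm.~\ref{thm:T}). Section~\ref{sec:conv} contains the main result, Thm.~\ref{thm:conv}: for $g\in\cT$,
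$$f*g\in\cT\ \text{ for all } f\in\cT\qquad\Longleftrightarrow\qquad g\text{ is log-concave}.$$
In Sect.~\ref{sec:ex} we deduce that $\nu_p$ is strictly increasing on all of $\D_0$ for every non-normal finite sum of independent variables, each of which is a nondegenerate generalized gamma convolution or has a density in $\cS$ (Thm.~\ref{thm:sums}). Section~\ref{sec:p01} treats $0<p<1$ for the class $\cS$, and Sect.~\ref{sec:dis} discusses related work.

\section{True positive skewness via tails and scores}\label{sec:dom}
For $p\in\D$ with $p>1$, we have $H_p=E[(X-\nu_p)_+^{p-1}]=E[(\nu_p-X)_+^{p-1}]>0$. Hence
$$\tau_p^+(x)={p-1\over H_p}\,x^{p-2}P(X>\nu_p+x),\qquad \tau_p^-(x)={p-1\over H_p}\,x^{p-2}P(X<\nu_p-x)$$
are probability densities on $(0,\infty)$, whether or not $X$ has a density.

\begin{thm}\label{thm:tail}
Let $X$ be nondegenerate with a unique median, and let $p$ be in the interior of $\D$.
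\begin{itemize}
\item[(a)] If $\tau_p^+\succ\tau_p^-$, then $\nu_q-\nu_p$ has the sign of $q-p$ for every $q\in\D\setminus\{1\}$. If $\tau_p^+\succ\tau_p^-$ for all $p$ in the interior of $\D$, then $X$ is truly positively skewed.
\item[(b)] If $X$ has a density, then \eqref{eq:K} implies $\tau_p^+\succ\tau_p^-$.
\end{itemize}
\end{thm}
\begin{proof}
Writing moments as integrals of tails gives
$$\Phi(\nu_p,q)={(q-1)H_p\over p-1}\int_0^\infty x^{q-p}\big(\tau_p^+(x)-\tau_p^-(x)\big)\,dx .$$
The integral has the sign of $q-p$, and $\Phi(\cdot,q)$ is strictly decreasing. This proves the first claim, and under the second hypothesis it gives strict increase on $\D\setminus\{1\}$. As $p\downarrow1$, $\Phi(a,p)$ tends to $P(X>a)-P(X<a)$, which is positive for $a<\nu_1$ and negative for $a>\nu_1$. Thus $\nu_p\to\nu_1$, and (a) follows.

For (b), let $Y^+$ and $Y^-$ have the two densities in \eqref{eq:K}, and let $W$ be independent of them with density $(p-1)t^{p-2}$ on $(0,1)$. The density of $WY^\pm$ is
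$$\int_x^\infty (p-1)\Big({x\over y}\Big)^{p-2}\,{y^{p-1}f(\nu_p\pm y)\over H_p}\,{dy\over y}=\tau_p^\pm(x).$$
Multiplication by $W$ preserves stochastic dominance. Finally, $\tau_p^+=\tau_p^-$ would make $X$ symmetric about $\nu_p$, contrary to \eqref{eq:K}.
\end{proof}

The new condition can be checked on quantiles. If $X$ has a continuous quantile function $Q$, define its {\it midpoint function}
$$M_X(t)=\tfrac12\big(Q(t)+Q(1-t)\big),\qquad 0<t\leq \tfrac12 .$$
It is constant exactly when $X$ is symmetric.

\begin{prop}\label{prop:mid}
Suppose $X$ has a continuous quantile function and $M_X$ is nonincreasing. Let $\varphi$ be strictly increasing and convex on an open interval containing $X$ almost surely. Then either $\varphi(X)$ is symmetric, or its $p$-means are strictly increasing on their domain. The first alternative can occur only if $X$ is symmetric.
\end{prop}
\begin{proof}
Let $\kappa>0$ be the right derivative of $\varphi$ at $Q(1/2)$. Chords of $\varphi$ have slope at most $\kappa$ to the left of $Q(1/2)$, and at least $\kappa$ to the right. So for $t'<t$,
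$$M_{\varphi(X)}(t')-M_{\varphi(X)}(t)~\geq~\kappa\big(M_X(t')-M_X(t)\big)~\geq~0 .$$
This proves the last assertion and reduces the first to the case $\varphi(x)=x$.

Fix $a$, and put $T(x)=P(X>a+x)-P(X<a-x)$. Suppose that $T(x)>0>T(x')$ for some $0<x<x'$. Choose $t<1/2$ and $t'$ with
$$P(X>a+x')<t'<P(X<a-x')\leq P(X<a-x)<t<P(X>a+x).$$
Then $Q(t)\geq a-x$ and $Q(1-t)>a+x$, so $M_X(t)>a$. In the same way $M_X(t')<a$, which is impossible since $t'<t$. Hence $T$ is first nonpositive and then nonnegative. If $X$ is not symmetric, taking $a=\nu_p$ gives $\tau_p^+\succ\tau_p^-$, and Thm.~\ref{thm:tail} applies.
\end{proof}

\begin{Rem}
The hypothesis of Thm.~\ref{thm:tail}(a) is strictly weaker than \eqref{eq:K}. Let $Z$ have density $|z|$ on $(-1,1)$, and let $X=Z+Z_+$. By the preceding proof, $\tau_p^+\succ\tau_p^-$ for all $p>1$, and so $0=\nu_1<\nu_p<2$. On $(0,2)$ the density of $X$ is $x/4$. Thus $f(\nu_p+x)>f(\nu_p-x)$ for small $x>0$, and \eqref{eq:K} fails for every $p>1$.
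\end{Rem}

We turn to the class $\cT$. Let $f\in\cT$. By integrability, $\rho_f$ is negative on $(m,\infty)$, and it is eventually negative when $m=\infty$. A convex nonincreasing function decreases strictly until it becomes constant, so $\rho_f$ has at most one zero. Hence $f$ is unimodal. Its mode $\nu_0$ is that zero if there is one, and otherwise $\nu_0=L>-\infty$.

\begin{lem}\label{lem:cross}
Let $f\in\cT$ be non-normal, let $a\in\mathbb{R}$, and set $\Delta_a(x)=f(a+x)-f(a-x)$ for $x>0$. There is $c\in[0,\infty]$ such that $\Delta_a\leq0$ on $(0,c)$ and $\Delta_a>0$ on $(c,\infty)$. Moreover, $\Delta_a$ is not zero almost everywhere, and $\Delta_a\geq0$ if $a\leq\nu_0$.
\end{lem}
\begin{proof}
The case $a\leq L$ is immediate, so let $a>L$ and write $\rho=\rho_f$. We claim that
\begin{equation}\label{eq:two}
L<y<y',\quad f(y)<f(y')\qquad\Longrightarrow\qquad\rho(y)+\rho(y')>0 .
\end{equation}
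Since $f$ decreases on $(m,\infty)$, we have $y<m$, and $y''=\min(y',m)$ satisfies $f(y'')\geq f(y')$. Convexity of $\rho$ on $[y,y'']$ gives
$$0<\int_y^{y''}\rho~\leq~{y''-y\over2}\big(\rho(y)+\rho(y'')\big).$$
As $\rho(y')\geq\rho(y'')$, the claim follows.

For $0\leq x<a-L$, let $R(x)=\log f(a+x)-\log f(a-x)$. By \eqref{eq:two}, $R'>0$ wherever $R>0$, so once $R$ is positive it stays positive. For $x\geq a-L$ we have $\Delta_a(x)=f(a+x)>0$. This gives $c$.

If $L<a\leq\nu_0$, then $\tilde\rho(y)=\rho(\min(y,m))$ is a convex minorant of $\rho$. Hence $R'(x)\geq2\tilde\rho(a)=2\rho(a)\geq0$, and $\Delta_a\geq0$.

Finally, suppose $f$ is symmetric about $a$. Then $L=-\infty$ and $a=\nu_0<m$. The score is nonincreasing on $(-\infty,a]$, and by symmetry on $\mathbb{R}$. It is therefore constant on $(m,\infty)$ and convex on $\mathbb{R}$. A convex function that is odd about $a$ is affine, so $f$ would be normal.
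\end{proof}

\begin{thm}\label{thm:T}
Let $X$ have a non-normal density $f\in\cT$. Then \eqref{eq:K} holds for every $p\in\D$, and $\nu_p$ is strictly increasing on $\D_0$. If $\varphi$ is strictly increasing and convex on $(L,\infty)$, then the $p$-means of $\varphi(X)$, $p\geq1$, are also strictly increasing on their domain.
\end{thm}
\begin{proof}
For $p\in\D$ we have $\int_0^\infty x^{p-1}\Delta_{\nu_p}(x)\,dx=0$. So Lemma~\ref{lem:cross} gives both \eqref{eq:K} and $\nu_p>\nu_0$.

For $t<1/2$, write $Q(t)=a-x$ and $Q(1-t)=a+x$. Then $\int_x^\infty\Delta_a=0$, and Lemma~\ref{lem:cross} forces $\Delta_a(x)\leq0$. Thus
$$2M_X'(t)={1\over f(a-x)}-{1\over f(a+x)}\leq0 .$$
Since $X$ is not symmetric, Prop.~\ref{prop:mid} gives the remaining claims.
\end{proof}

\section{True positive skewness under convolution}\label{sec:conv}
Ibragimov \cite{I} proved that convolution with a density preserves unimodality exactly when that density is log-concave. Within the class $\cT$ the same statement holds.

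\begin{thm}\label{thm:conv}
Let $g\in\cT$. Then $f*g\in\cT$ for every $f\in\cT$ if and only if $g$ is log-concave.
\end{thm}

The core of the proof is a differential inequality. Call a pair $(f,g)$ of smooth positive functions on $\mathbb{R}$ {\it regular} if
\begin{itemize}
\item both scores are affine near $-\infty$ and near $+\infty$;
\item $(-\rho_f')_+$ is nonincreasing, $\rho_f'<0$ near $-\infty$, and $\rho_f'\leq0$ near $+\infty$;
\item $\rho_g$ is convex and $\rho_g'<0$.
\end{itemize}

\begin{lem}\label{lem:key}
Let $(f,g)$ be regular and $h=f*g$. If $(\log h)''(z)\leq0$, then $(\log h)'''(z)\geq0$.
\end{lem}
\begin{proof}
Multiplying $f(x)$ and $g(x)$ by $e^{\theta x}$ multiplies $h(x)$ by $e^{\theta x}$. This affects neither regularity nor the statement, so we may assume $h'(z)=0$. Define the following functions of $x$:
$$\mu={f(x)g(z-x)\over h(z)},\qquad r=\rho_f(x),\qquad s=\rho_g(z-x),\qquad A=-r',\qquad B=s'.$$
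Then $A_+$ is nonincreasing, $B>0$ and $B'\geq0$. Also $\mu'=(r-s)\mu$ and $\int r\mu=\int s\mu=0$. Define $u$, $w$ and $v$ by
$$u\mu=-\int_{-\infty}^x s\mu,\qquad w\mu=\int_{-\infty}^x r\mu,\qquad v=u' .$$
We have $u+w=1$, and $u>0$ because $s$ is strictly increasing with mean zero. Differentiation gives
\begin{equation}\label{eq:v}
v=-ur-ws,\qquad (v\mu)'=(Au-Bw)\mu,\qquad uv'=Au^2-Buw+v(v+s),
\end{equation}
where the last identity uses $u(s-r)=v+s$. Near $\pm\infty$ the function $\mu$ is Gaussian and the other functions above grow at most linearly, so all boundary terms at infinity vanish. From $h''=f'*g'$ and $h'''=f''*g'$ we obtain
\begin{equation}\label{eq:h}
(\log h)''(z)=\int rs\mu=-\int Bw\mu,\qquad (\log h)'''(z)=\int(r^2-A)s\mu .
\end{equation}
Near $-\infty$ we have $r>0$, and hence $w>0$. Let $\xi$ be the first zero of $w$, with $\xi=\infty$ if there is none. If $\xi$ is finite, then $(w\mu)'(\xi)\leq0$, and so $v(\xi)=-r(\xi)\geq0$.

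\medskip\noindent
{\bf Step 1: $v\geq0$ on $(-\infty,\xi)$.} Otherwise, take a maximal subinterval on which $v<0$. The function $v\mu$ tends to zero at both ends. By \eqref{eq:v}, the subinterval contains points $y_1<y_2$ such that $Au-Bw$ is negative at $y_1$ and positive at $y_2$. In particular $A(y_2)>0$, so $A(y_1)\geq A(y_2)$. On $[y_1,y_2]$ the function $u$ decreases, while $w$ and $B$ are positive and nondecreasing. Thus $Au-Bw$ is at least as large at $y_1$ as at $y_2$, a contradiction.

\medskip\noindent
{\bf Step 2: four identities.} For $j=2,3$ put
$$J_j(x)=\int_{-\infty}^x(r^2-A)s\mu~-~(rs+ws^2-Bw^j)\mu .$$
The product rule gives
\begin{align*}
\big((rs+ws^2)\mu\big)'&=\big[(r^2-A)s+B(r+2ws)\big]\mu,\\
(w^j\mu)'&=w^{j-1}\big[r-(j-1)v\big]\mu .
\end{align*}
Substituting $-ur=v+ws$, we find
\begin{align}
J_2'&=\big[B'w^2+B(uv-ws)\big]\mu,\label{eq:J2}\\
J_3'&=\big[B'w^3+Bu\big((1+2w)v-ws\big)\big]\mu.\label{eq:J3}
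\end{align}
Next let $K=J_3-uv(s-v)\mu$. We have
$$\big(uv(s-v)\mu\big)'=\big[-sv(s-v)+(s-2v)uv'+Buv\big]\mu .$$
Insert the last identity of \eqref{eq:v} and subtract from \eqref{eq:J3}. The terms with the factor $B$ cancel, leaving
\begin{equation}\label{eq:Kp}
K'=\big[B'w^3+2v^3-Au^2(s-2v)\big]\mu .
\end{equation}
Since $(u^3\mu)'=u^2(2v-s)\mu$, it follows that
\begin{equation}\label{eq:cubic}
(K-Au^3\mu)'=\big[B'w^3+2v^3-A'u^3\big]\mu .
\end{equation}

\medskip\noindent
{\bf Step 3: $J_3\geq0$ on $(-\infty,\xi)$.} If $x<\xi$ and $A(x)>0$, then $A'\leq0$ on $(-\infty,x]$. Integrating \eqref{eq:cubic} and using Step 1 shows that
\begin{equation}\label{eq:Kpos}
K(x)\geq0\qquad\text{whenever } x<\xi\text{ and }A(x)>0 .
\end{equation}
Where $A\leq0$ we have no information on $A'$, so we modify $K$. On the half-plane $v\geq0$ define
$$\Psi(v,s)=\begin{cases}v(s-v)&\text{if }s\geq2v,\\ s_+^2/4&\text{if }s<2v.\end{cases}$$
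This function is nonnegative and continuously differentiable. Put $N=J_3-u\Psi(v,s)\mu$ on $(-\infty,\xi)$. We claim that $N'\geq0$ at every point where $N<0$.

At a point with $s<2v$, equation \eqref{eq:J3} gives
$$N'=\Big[B'w^3+Bu\Big((1+2w)v-ws-{s_+\over2}\Big)+{s_+^3\over4}\Big]\mu\geq0,$$
because the coefficient of $Bu$ is at least $(1+2w)(v-s_+/2)\geq0$. At a point with $s\geq2v$, we have $N=K$ and $N'=K'$. If $N<0$ there, then $A\leq0$ by \eqref{eq:Kpos}, and so $N'\geq0$ by \eqref{eq:Kp}. This proves the claim. As $N(-\infty)=0$, we conclude that $J_3\geq N\geq0$.

If $\xi=\infty$, we are done, since $J_3(+\infty)=(\log h)'''(z)$.

\medskip\noindent
{\bf Step 4: the case $\xi<\infty$.} The function $r$ first decreases and is then nondecreasing, and $r(\xi)\leq0$. So on $(\xi,\infty)$ it is first nonpositive and then nonnegative. Since $w\mu$ vanishes at $\xi$ and at $+\infty$, we get $w\leq0$ on $(\xi,\infty)$. Thus
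$$\omega:=-\int_\xi^\infty Bw\mu\geq0 .$$
Integrating $(r\mu)'=(r^2-A-rs)\mu$, and then integrating $rs\mu=s(w\mu)'$ by parts, we obtain
\begin{equation}\label{eq:tailint}
\int_\xi^\infty(r^2-A)\mu=-r(\xi)\mu(\xi)+\omega\geq0 .
\end{equation}
On the initial part of $(\xi,\infty)$ where $A>0$, if there is one, $r^2$ increases and $A$ is nonincreasing. On the remaining part $r^2-A\geq0$. So $r^2-A$ is first nonpositive and then nonnegative on $(\xi,\infty)$. Together with \eqref{eq:tailint}, this gives $\int_x^\infty(r^2-A)\mu\geq0$ for all $x\geq\xi$. Hence
$$\int_\xi^\infty(r^2-A)\big(s-s(\xi)\big)\mu=\int_\xi^\infty B(x)\Big(\int_x^\infty(r^2-A)\mu\Big)dx\geq0 .$$
By \eqref{eq:h}, \eqref{eq:tailint} and $w(\xi)=0$, it follows that
$$(\log h)'''(z)~\geq~J_3(\xi)+s(\xi)\,\omega~=~J_2(\xi)+s(\xi)\,\omega .$$
If $s(\xi)\geq0$, the right side is nonnegative by Step 3. If $s(\xi)<0$, we use the hypothesis $(\log h)''(z)\leq0$, which by \eqref{eq:h} says that $\int_{-\infty}^\xi Bw\mu\geq\omega$. Then \eqref{eq:J2} and Step 1 give
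$$J_2(\xi)~\geq~-\int_{-\infty}^\xi Bws\mu~\geq~|s(\xi)|\int_{-\infty}^\xi Bw\mu~\geq~|s(\xi)|\,\omega ,$$
and the right side is again nonnegative.
\end{proof}

The next lemma lets us remove the regularity assumption.

\begin{lem}\label{lem:limit}
Let $h$ be a density that is positive on $(L,\infty)$ and zero elsewhere, and let $h_n\in\cT$ converge to $h$ pointwise on $(L,\infty)$. If $h$ is continuously differentiable on $(L,\infty)$, then $h\in\cT$. If all $h_n$ are in $\cS$, then $h\in\cS$ without that assumption.
\end{lem}
\begin{proof}
Let $m_n$ correspond to $h_n$ in Def.~\ref{def:T}, taking $m_n=\infty$ in the second case. Along a subsequence $m_n\to m'\in[-\infty,\infty]$. Put $m=\max(m',L)$. On compact subintervals of $(m,\infty)$ the functions $\log h_n$ are eventually convex, so $\log h$ is convex there.

On compact subintervals of $(L,m)$ the functions $\log h_n$ are eventually concave. Since they converge, their derivatives are locally uniformly bounded. These derivatives are convex, and hence locally uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, $\log h$ has a convex nonincreasing derivative on $(L,m)$.
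\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
{\bf Sufficiency.} Suppose first that $(f,g)$ is a regular pair of densities, and let $h=f*g$. By Lemma~\ref{lem:key}, $\rho_h'$ is nondecreasing on every interval where it is negative. So once $\rho_h'$ is nonnegative it stays nonnegative, and before that $\rho_h$ is convex. Thus $h\in\cT$.

Now let $f\in\cT$ and $g\in\cS$ be arbitrary, with supports $(L_f,\infty)$ and $(L_g,\infty)$. Being log-concave, $g$ is bounded. The density $h=f*g$ is positive on $(L,\infty)$, where $L=L_f+L_g$. It is also continuously differentiable there. Indeed, for $\delta>0$ a smooth cutoff gives $f=f_1+f_2$, where $f_1$ is supported in $[L_f,L_f+\delta]$ and $f_2\in C^1(\mathbb{R})$; take $f_1=0$ if $L_f=-\infty$. Since $f$ is unimodal, $f_2'$ is integrable, so $f_2*g\in C^1(\mathbb{R})$. Also $f_1*g\in C^1(L+\delta,\infty)$.

To approximate $f$, take $[c,d]\subset(L_f,\infty)$ with $\rho_f(d)<0$. On $[c,d]$ interpolate $\rho_f$ linearly on a fine partition, which includes $m$ if $m\in(c,d)$. Continue the interpolant by a constant to the right of $d$, and by a line of very large negative slope to the left of $c$. Mollify on a scale much smaller than every cell of the partition, call the result $\hat\rho$, and set $\hat f(x)=f(c)\exp\int_c^x\hat\rho$. Mollification turns each jump of the slope into a monotone transition, so $(-\hat\rho')_+$ is nonincreasing.

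We can make $\hat f/f$ arbitrarily close to $1$ on $[c,d]$, and the mass of $\hat f$ to the left of $c$ arbitrarily small. The mass to the right of $d$ is arbitrarily close to $f(d)/|\rho_f(d)|$, which tends to $0$ as $d\to\infty$. This is clear if $m=\infty$, and for $d>m$ the ratio is at most $\int_d^\infty f$ by log-convexity. Apply the same construction to $g$, and multiply the result by $e^{-\varepsilon x^2}$ with $\varepsilon>0$ small. Since $g$ is bounded, these approximants can be kept uniformly bounded.

After normalization we obtain regular pairs of densities $(f_n,g_n)$ with $f_n\to f$ and $g_n\to g$ in $L^1$, and with $\sup_n\|g_n\|_\infty<\infty$. At every point,
$$|f_n*g_n-h|~\leq~\|g_n\|_\infty\|f_n-f\|_1+f*|g_n-g|~\longrightarrow~0,$$
because $g_n-g$ is bounded and tends to zero in measure. Lemma~\ref{lem:limit} gives $h\in\cT$.

\medskip\noindent
{\bf Necessity.} Let $Y$ have density $g\in\cT$, and suppose convolution with $g$ preserves $\cT$. Fix $y,\delta,\kappa>0$. Let $\psi$ be the function with Lipschitz derivative determined by
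$$\psi''=-{\bf 1}_{(-\infty,0)}+\kappa{\bf 1}_{(y,y+\delta)},\qquad\psi'(0)=-1-\kappa\delta,\qquad\max\psi=0 .$$
For $0<\eta\leq1$, the function $e^{\eta\psi}$ is a multiple of a density in $\cT$. Hence so is $h_\eta(z)=E[e^{\eta\psi(z-Y)}]$, which is of class $C^2$. In particular $(\log h_\eta)''$ is never positive at one point and negative at a later one.

We have $(\psi')^2\leq C(1+|\psi|)$, so $\eta(\psi')^2e^{\eta\psi}$ is uniformly bounded and tends to zero as $\eta\to0$. By dominated convergence and the Cauchy--Schwarz inequality, $h_\eta\to1$, $(h_\eta')^2/\eta\to0$, and
$${1\over\eta}(\log h_\eta)''(z)~\longrightarrow~E[\psi''(z-Y)]=\kappa P(z-y-\delta<Y<z-y)-P(Y>z).$$
The limit cannot pass from positive to negative values for any $\kappa>0$. So the ratio $P(z-y-\delta<Y<z-y)/P(Y>z)$ is nondecreasing in $z$. Dividing by $\delta$ and letting $\delta\to0$, we see that $g(x)/P(Y>x+y)$ is nondecreasing in $x>L_g$. That is,
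$$\rho_g(x)~\geq~-{g(x+y)\over P(Y>x+y)}\qquad\text{for all }y>0 .$$
If $m=\infty$ for $g$, there is nothing to prove. Otherwise $\rho_g$ is nondecreasing on $(m,\infty)$ with a limit $\rho_\infty\leq0$. By l'H\^opital's rule the right side tends to $\rho_\infty$ as $y\to\infty$. Thus $\rho_g=\rho_\infty$ on $(m,\infty)$, and $g$ is log-concave.
\end{proof}

Since convolution preserves log-concavity, the theorem also shows that $f*g\in\cS$ when $f,g\in\cS$.

\section{Examples of truly skewed sums and products}\label{sec:ex}
\subsection{Generalized gamma convolutions}
Theorem~\ref{thm:conv} allows only one summand that is not log-concave. To allow many, we find a large convolution semigroup inside $\cT$.

Let $\cG$ be the class of nondegenerate infinitely divisible laws whose L\'evy measure is $x^{-1}k(x){\bf 1}_{(0,\infty)}(x)\,dx$ with $k$ completely monotone. Any shift and any Gaussian component are allowed. This class is closed under convolution, since the functions $k$ add. It contains all nondegenerate generalized gamma convolutions \cite{B}.

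We use a theorem of Steutel; see \cite[Thm.~51.12]{Sato}. If $0\leq q\leq1$ is measurable and $\int_0^1t^{-1}q(t)\,dt<\infty$, then the driftless infinitely divisible law on $[0,\infty)$ with L\'evy density $\int_0^\infty e^{-tx}q(t)\,dt$ is a mixture of exponentials. In other words, it is the law of $V{\bf e}$, where $V\geq0$ is independent of the standard exponential variable ${\bf e}$.

\begin{prop}\label{prop:G}
Every law in $\cG$ has a density in $\cT$.
\end{prop}
\begin{proof}
By Bernstein's theorem, $x^{-1}k(x)=\int_0^\infty e^{-tx}U(t)\,dt$ with $U\geq0$ nondecreasing and right-continuous. The L\'evy measure of $(1,\infty)$ is finite, so $\int_0^1t^{-1}U(t)\,dt<\infty$ and $U(0)=0$. Let $\lambda_j=\inf\{t:U(t)\geq j\}>0$ for those integers $j\geq1$ for which this is finite. Splitting $U$ into its integer part and its fractional part $q$ gives
$${k(x)\over x}=\sum_j{e^{-\lambda_jx}\over x}+\int_0^\infty e^{-tx}q(t)\,dt .$$
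Since $\int_0^1xk(x)\,dx<\infty$, we have $\sum_j\lambda_j^{-2}<\infty$. The function $x^{-1}e^{-\lambda x}$ is the L\'evy density of the exponential law of rate $\lambda$. Hence our law is that of
$$S+V{\bf e},\qquad\text{where}\quad S=c+\sigma Z+\sum_j{{\bf e}_j-1\over\lambda_j}.$$
Here $Z$ is standard normal, ${\bf e}$ and the ${\bf e}_j$ are standard exponential, and $Z,V,{\bf e},{\bf e}_1,\dots$ are independent.

We claim that $S$ is constant or has a density in $\cS$. For a finite sum this follows from Thm.~\ref{thm:conv}. For an infinite series, the sum of the first two exponential terms has a bounded continuous density. Conditioning on the other terms shows that the densities of the partial sums converge pointwise to a continuous density of $S$. The limit is log-concave and $S$ is unbounded above, so the limit is positive exactly on an interval $(L,\infty)$. Lemma~\ref{lem:limit} proves the claim.

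Conditionally on $V>0$, the variable $V{\bf e}$ has a completely monotone density. Such a density is log-convex on $(0,\infty)$, so it is in $\cT$. If $S$ is constant, then $k\neq0$ and the L\'evy measure is infinite. The law then has no atoms \cite[Thm.~27.4]{Sato}, so $V>0$ almost surely, and we are done.

Otherwise let $g\in\cS$ be the density of $S$, with support $(L,\infty)$. The density $h(z)=E[g(z-V{\bf e})]$ is a convex combination of $g$ and a convolution covered by Thm.~\ref{thm:conv}. So it is positive and continuously differentiable on $(L,\infty)$. On that interval it is the pointwise limit of the densities $E[g(z-(V+1/n){\bf e})]$, which are in $\cT$ by Thm.~\ref{thm:conv}. Lemma~\ref{lem:limit} gives $h\in\cT$.
\end{proof}

\subsection{Independent sums}
\begin{thm}\label{thm:sums}
Let $X_1,\dots,X_n$ be independent, and suppose that either
\begin{itemize}
\item[(i)] $X_1$ has a density in $\cT$ and all other summands have densities in $\cS$; or
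\item[(ii)] each summand has its law in $\cG$ or has a density in $\cS$.
\end{itemize}
Then $X=X_1+\dots+X_n$ has a density in $\cT$. If the summands are not all normal, then $X$ satisfies \eqref{eq:K} for every $p\in\D$, and $\nu_p$ is strictly increasing on $\D_0$.
\end{thm}
\begin{proof}
In case (i), apply Thm.~\ref{thm:conv} repeatedly. In case (ii), the summands with laws in $\cG$, if any, add up to one variable with law in $\cG$. Its density is in $\cT$ by Prop.~\ref{prop:G}, so (i) applies. By Cram\'er's decomposition theorem, $X$ is normal only if every summand is. The rest is Thm.~\ref{thm:T}.
\end{proof}

The class $\cG$ contains all gamma, log-normal, Pareto, inverse Gaussian and inverse gamma laws, including the L\'evy law, and the Weibull laws of shape at most $1$; see \cite{B}. The following densities, written in standard form, are in $\cS$ because their scores are convex.
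\begin{center}
\begin{tabular}{ll}
normal, or normal truncated from the left & $\rho(x)=-x$\\
Gumbel & $\rho(x)=e^{-x}-1$\\
chi with $k\geq1$ degrees of freedom & $\rho(x)=(k-1)/x-x$\\
Weibull of shape $1\leq k\leq2$ & $\rho(x)=(k-1)/x-kx^{k-1}$
\end{tabular}
\end{center}
Both classes are invariant under shifts and positive scalings, and each law just listed has a finite moment of positive order. Thus {\it every linear combination with positive coefficients of independent variables from these lists, not all normal, is truly mode positively skewed.} This covers sums of independent log-normal or Pareto variables with arbitrary parameters, and nonzero positive semidefinite quadratic forms in a standard Gaussian vector. A normal plus a half-normal variable is skew-normal, so it also recovers \cite[Thm.~2.14]{KNPW}.

\subsection{Products and convex images}
The logarithms of log-normal, Pareto and Fr\'echet variables are normal, shifted exponential and Gumbel, respectively. The logarithm of an inverse gamma variable has score $\beta e^{-x}-\alpha$. All four densities are in $\cS$. By Thms.~\ref{thm:T} and \ref{thm:sums} with $\varphi=\exp$, every finite product of positive powers of independent variables of these types is truly positively skewed. (If all factors are log-normal, so is the product, and Thm.~\ref{thm:T} applies to it directly.)

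A log-logistic variable is the exponential of a symmetric variable, and its mode is below its median. By Prop.~\ref{prop:mid} it is truly mode positively skewed for every shape parameter $\beta>0$. The range $\beta<2$ was obtained in \cite[Example~2.20]{KNPW}.

\section{The range $0<p<1$}\label{sec:p01}
For a bounded density and $0<p\leq1$, set $\Phi(a,p)=\int_0^\infty x^{p-1}\Delta_a(x)\,dx$, which is continuous in $a$. As in \cite{K}, we define $\nu_p$ to be its zero when there is exactly one.

\begin{prop}\label{prop:full}
If $f\in\cS$ is not normal, then $\nu_p$ is defined for all $p\geq0$ and is strictly increasing on $[0,\infty)$.
\end{prop}
\begin{proof}
Log-concave laws have all moments, so by Thm.~\ref{thm:T} we need only consider $p\leq1$. Clearly $\Phi(a,p)>0$ for $a\leq L$. For $a>L$,
$${\Phi(a,p)\over f(a)}=\int_0^\infty x^{p-1}\Big({f(a+x)\over f(a)}-{f(a-x)\over f(a)}\Big)dx .$$
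By log-concavity, the first ratio in the integrand is nonincreasing in $a$ and the second is nondecreasing. If the integral had the same value at two points, a nontrivial translate of $f$ would be proportional to $f$. Then $f$ would be periodic, which is impossible. So $\Phi(a,p)/f(a)$ is strictly decreasing in $a$.

If $\Phi(a,p)=0$, then the point $c$ in Lemma~\ref{lem:cross} lies in $(0,\infty)$, and
$$\Phi(a,q)=\int_0^\infty\big(x^{q-p}-c^{q-p}\big)x^{p-1}\Delta_a(x)\,dx$$
has the sign of $q-p$. In particular $\Phi(\nu_1,p)<0$ for $p<1$, while $\Phi(\nu_0,p)>0$ by Lemma~\ref{lem:cross}. Hence there is exactly one zero $\nu_p$, and it lies in $(\nu_0,\nu_1)$. For $p<q<1$ we have $\Phi(\nu_p,q)>0$, so $\nu_p<\nu_q$.
\end{proof}

\begin{Rem}
The proposition does not extend to all of $\cT$, because $\nu_p$ need not exist. For the gamma law of shape $\alpha$ and rate $1$, a zero $a$ must be positive and satisfy
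$$\int_0^1t^{p-1}(1-t)^{\alpha-1}e^{at}\,dt=\int_0^\infty t^{p-1}(1+t)^{\alpha-1}e^{-at}\,dt .$$
If $0<p\leq1-2\alpha$, the left side exceeds the beta integral ${\rm B}(p,\alpha)$, while the right side is less than ${\rm B}(p,1-\alpha-p)\leq{\rm B}(p,\alpha)$. This range should therefore be excluded from the gamma example in \cite[Sect.~4]{K}.
\end{Rem}

\section{Discussion}\label{sec:dis}
Condition \eqref{eq:K} compares a density with its reflection in a point that is usually unknown. Membership in $\cT$ settles the comparison for all points at once, and Thm.~\ref{thm:conv} lets one check it on the summands. Example~\ref{ex:beta} shows that log-concavity and true mode positive skewness of the summands would not suffice. The class $\cT$ does exclude some truly skewed laws, such as beta laws and Weibull laws of shape slightly above $2$, for which \eqref{eq:K} was verified directly in \cite{K,KNPW}.

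Several ingredients have precursors. Comparing a density with its reflection to order the mode, median and mean is classical; see Runnenburg \cite{R}, van Zwet \cite{Z79} and MacGillivray \cite{M81}. The midpoint function was studied by Doksum \cite{Dok} and MacGillivray \cite{M86}, and convex transformations as a source of skewness go back to van Zwet \cite{Z64}. It was noted in \cite[Remark~1.9]{KNPW} that orders weaker than \eqref{eq:K} suffice. Proposition~\ref{prop:mid} extends \cite[Thm.~2.16]{KNPW} for $p\geq1$, since a decreasing density has a convex quantile function. The sign of a third logarithmic derivative was used in \cite{KNPW} for the skew-normal law.

The function $u$ in Lemma~\ref{lem:key} corresponds to the optimal test function in the variational formula of Ball, Barthe and Naor \cite{BBN} for $(\log h)''$. When both factors are log-concave, $w$ stays positive and \eqref{eq:cubic} suffices. The truncation in Step 3 and the argument in Step 4 are what admit heavy tails. The factorization in Prop.~\ref{prop:G} into a sum of exponentials and a mixture of exponentials is the one used by Simon \cite{Si} and Kwa\'snicki \cite{Kw} to count the zeros of derivatives of densities.

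Two questions remain. Theorem~\ref{thm:conv} identifies the members of $\cT$ that preserve $\cT$, but we do not know which laws preserve true positive skewness itself under convolution. We also do not know whether, for laws in $\cG$ and $0<p<1$, the $p$-mean is unique whenever it exists.

\begin{thebibliography}{99}
\bibitem{BBN} K.~Ball, F.~Barthe and A.~Naor, Entropy jumps in the presence of a spectral gap, {\it Duke Math. J.} 119 (2003).
\bibitem{B} L.~Bondesson, {\it Generalized Gamma Convolutions and Related Classes of Distributions and Densities}, Lecture Notes in Statistics 76, Springer, 1992.
\bibitem{Dok} K.~A.~Doksum, Measures of location and asymmetry, {\it Scand. J. Statist.} 2 (1975).
\bibitem{I} I.~A.~Ibragimov, On the composition of unimodal distributions, {\it Theory Probab. Appl.} 1 (1956).
\bibitem{K} Y.~Kovchegov, A new life of Pearson's skewness, {\it J. Theoret. Probab.} 35 (2022); arXiv:2009.10305.
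\bibitem{KNPW} Y.~Kovchegov, A.~Negr\'on, C.~Pertel and C.~Wang, Extensions of true skewness for unimodal distributions, arXiv:2209.11139. Numbering refers to the version of September 2022.
\bibitem{Kw} M.~Kwa\'snicki, A new class of bell-shaped functions, {\it Trans. Amer. Math. Soc.} 373 (2020); arXiv:1710.11023.
\bibitem{M81} H.~L.~MacGillivray, The mean, median, mode inequality and skewness for a class of densities, {\it Austral. J. Statist.} 23 (1981).
\bibitem{M86} H.~L.~MacGillivray, Skewness and asymmetry: measures and orderings, {\it Ann. Statist.} 14 (1986).
\bibitem{R} J.~Th.~Runnenburg, Mean, median, mode, {\it Statist. Neerlandica} 32 (1978).
\bibitem{Sato} K.~Sato, {\it L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{Si} T.~Simon, Positive stable densities and the bell-shape, {\it Proc. Amer. Math. Soc.} 143 (2015); arXiv:1302.0956.
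\bibitem{Z64} W.~R.~van Zwet, {\it Convex Transformations of Random Variables}, Mathematisch Centrum, Amsterdam, 1964.
\bibitem{Z79} W.~R.~van Zwet, Mean, median, mode II, {\it Statist. Neerlandica} 33 (1979).
\end{thebibliography}

\end{document}
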